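# PRICE DISCOVERY BY MARKET MAKERS: WHEN IS PASSIVE LEARNING OPTIMAL?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a market maker who learns from order flow should quote the single period optimal price in every round. There are finitely many rounds, finitely many possible demand curves, and normal noise. At every belief, single period utility has exactly one stationary price, which is a nondegenerate interior maximum. Leach and Madhavan showed that myopic pricing is optimal if the demand curves are parallel. We prove a converse for analytic demand and utility and four or more rounds. If the curves are not parallel, myopic pricing is strictly suboptimal at every positive discount factor and every full-support prior, unless it would never change the price. In that exceptional case it is optimal exactly up to a threshold discount factor. We also make their result on the direction of experimentation strict under nondegeneracy conditions, and we expand the optimal price near certainty without assuming separable demand.

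## Contents

1. Introduction
2. The Model
3. Applications of the Model
4. Conclusions

## 1 Introduction

A market maker's quote affects both the profit from current trades and what those trades reveal about demand. In models such as that of Glosten and Milgrom (1985), competition determines the quote and learning is a by-product. A dealer with market power has a choice. He can learn passively, quoting the price that is best for the current round, or he can give up current profit to obtain more revealing order flow.

Leach and Madhavan (1990), hereafter LM, study this choice when excess demand is one of finitely many curves plus normal noise. Their Theorem 1 shows that passive learning is optimal if demand is additively separable in the price and the unknown parameter, that is, if the curves are parallel. For other demand functions the quote affects what is learned, but LM point out that this alone does not make experimentation worthwhile. For multiplicatively separable demand, their Theorem 3 shows that the optimal price is at least as informative as the myopic price. The inequality is weak, and strictness is illustrated numerically.

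The latter argument descends from Grossman, Kihlstrom and Mirman (1977). It ranks actions by the criterion of Blackwell (1953), as does the analysis of Trefler (1993). Another line of work specializes to two states. Mirman, Samuelson and Urbano (1993) show in a two-period model that experimentation requires information to be both valuable and sensitive to the action, and they give conditions that determine its direction. Keller and Rady (1999) treat two states in continuous time. Krishnamurthy (2019) bounds the optimal action by the myopic one in two-state problems without Blackwell dominance.[1]

The contribution of this paper is a necessary and sufficient condition for passive learning to be optimal. It applies to a given utility function, prior and discount factor, allows any finite number of states, and requires no ranking of prices by informativeness. We assume analytic demand and utility, a regular single period optimum (Assumption 1), and at least four rounds. Passive learning is then optimal in exactly two situations:

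- the demand curves are parallel, as in LM; or
- passive learning would never move the price, and the discount factor does not exceed a threshold.

To our knowledge, earlier conditions guaranteeing experimentation rely on two states, on a ranking of actions, or on a particular functional form.

The difficulty with three or more states is that a change in price can separate one pair of curves while bringing another pair together. These effects can cancel exactly at a given belief. We show that they cannot cancel at all the beliefs to which passive learning leads, provided it moves the price.

Section 2 describes the model and states this result, followed by two results on the direction and size of experimentation. Section 3 contains examples, and Section 4 concludes. Proofs are collected in the Appendix.

[1] Control theory asks the related question of when certainty equivalence is optimal. See Bar-Shalom and Tse (1974) and, for a scalar linear-Gaussian model, Wang, Ju and Hjalmarsson (2026).

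## 2 The Model

We use the model of LM. Trading takes place in rounds $t=0,\dots,T$. An unknown state $i\in\{1,\dots,n\}$, with $n\ge2$, is drawn once from a prior $\mu_0$ with full support. In round $t$ the market maker quotes $p_t\in I=[0,\bar p]$ and observes excess demand

$$z_t=f_i(p_t)+\epsilon_t. \tag{1}$$

The disturbances are independent and normal with mean zero. We choose the unit of quantity so that their variance is one, and write $\phi$ for their density.

Let $u_i(p)$ be the expected utility from one round at price $p$ in state $i$. Only order flow is observed. The market maker maximizes $E\sum_{t=0}^T\delta^tu_i(p_t)$, where $0<\delta\le1$.

States with the same demand curve keep their relative odds forever, so they can be merged into one state with the prior-weighted utility. We therefore take $f_1,\dots,f_n$ to be distinct functions. They may cross. Demand is *additively separable* if every difference $f_i-f_j$ is constant on $I$.

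### 2.1 Myopic Prices and Passive Learning

At a belief $\mu$ in the closed simplex $\Delta$, single period utility is

$$U(p,\mu)=\sum_i\mu^iu_i(p). \tag{2}$$

**Assumption 1** *Each $f_i$ is twice and each $u_i$ three times continuously differentiable. For every $\mu\in\Delta$, the function $U(\cdot,\mu)$ has exactly one stationary point $P(\mu)$ in $I$. This point is interior, and $U_{pp}(P(\mu),\mu)<0$.*

Assumption 1 is maintained throughout. Its requirement on $U$ holds, for example, if each $u_i$ has $u_i''<0$ and an interior maximum. The next assumption is used only in Theorem 1.

**Assumption 2** *The functions $f_i$ and $u_i$ are real analytic on a neighborhood of $I$.*

We call $P(\mu)$ the *myopic price*. By the implicit function theorem it is twice continuously differentiable, and under Assumption 2 it is analytic. There are constants $0<c_0\le C_0$ such that

$$c_0\le\frac{U_p(p,\mu)}{P(\mu)-p}\le C_0\qquad\text{for }p\ne P(\mu), \tag{3}$$

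because the quotient extends to a positive continuous function on the compact set $I\times\Delta$. Its value at $p=P(\mu)$ is $-U_{pp}(P(\mu),\mu)$.

The maximizer of $u_i$ is the *full information price* of state $i$. The *passive strategy* quotes $P(\mu_t)$ in every round, where $\mu_t$ is the current belief. A strategy *experiments* if $p_t\ne P(\mu_t)$ in some round.

### 2.2 The Dynamic Problem

After quoting $p$ and observing $z$, the market maker holds the belief

$$g^i(\mu,p,z)=\frac{\mu^i\phi(z-f_i(p))}{\sum_j\mu^j\phi(z-f_j(p))}. \tag{4}$$

With $s$ rounds to follow the current one, his value is

$$V_s(\mu)=\max_{p\in I}\{U(p,\mu)+\delta E[V_{s-1}(g(\mu,p,z))]\},\qquad V_{-1}=0. \tag{5}$$

By backward induction the maximands are continuous and optimal strategies exist. A strategy is optimal if and only if it attains the maximum in every round with probability one. Randomization does not raise the value.

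It is convenient to measure demand and beliefs relative to one state. Any state may serve, and we label it 1. Put

$$d_i=f_i-f_1,\qquad x_i=\mu^i/\mu^1,$$

and write $P(x)$ for $P(\mu)$. Let $\hat p$ be the full information price of state 1, and put

$$a_i=u_i'(\hat p),\qquad c=-u_1''(\hat p)>0.$$

Expectation in state $i$ is denoted by $E_i$. The following first order condition does not require the value function to be differentiable.

**Lemma 1** *Suppose an optimal strategy opens at price $p$, at a full-support belief $\mu$, with $s\ge1$ rounds to follow. Then*

$$\Phi=U_p(p,\mu)+\sum_{i\ge2}\mu^id_i'(p)\sum_{t=1}^s\delta^tE_i[\epsilon_0u_i(p_t)] \tag{6}$$

*satisfies $\Phi\cdot(p'-p)\le0$ for all $p'\in I$. In particular, $\Phi=0$ if $p$ is interior.*

Proof: In the Appendix.

In the next-to-last round this condition can be made explicit. Given odds $x$ and a quote $p$, write $y=z-f_1(p)$. The new odds and the new myopic price are

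$$X_i=x_i\exp\{d_i(p)y-d_i(p)^2/2\},\qquad Q=P(X).$$

Define

$$A=\sum_iX_id_i(p)u_i'(Q),\qquad B=\sum_iX_id_i'(p)u_i'(Q),\qquad D=-\sum_iX_iu_i''(Q). \tag{7}$$

**Lemma 2** *For every quote $p$, we have $dQ/dy=A/D$. If the myopic price is optimal at odds $x$ in round $T-1$, then $\Gamma(x)=0$, where*

$$\Gamma(x)=\int\frac{AB}{D}\,\phi(y)\,dy,\qquad\text{evaluated at }p=P(x). \tag{8}$$

Proof: In the Appendix.

Thus $\Gamma$ measures the marginal informational benefit of raising the quote. It is a many-state counterpart of the marginal value of information studied by Mirman, Samuelson and Urbano (1993).

#### 2.2.1 When Myopic Pricing Is Intertemporally Optimal

At some beliefs, nothing that could be learned from the myopic quote would lead the market maker to revise it.

**Definition 1** *A full-support belief $\mu$ is* inert *if, at $p=P(\mu)$,*

$$\sum_{i:\,f_i(p)=v}\mu^iu_i'(p)=0\qquad\text{for every real }v. \tag{9}$$

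**Lemma 3** *Let $\mu$ have full support and let $p=P(\mu)$.*

*(i) The belief $\mu$ is inert if and only if $P(g(\mu,p,z))$ does not depend on $z$. In that case every $g(\mu,p,z)$ is inert and has myopic price $p$.*

*(ii) If the full information prices all coincide, $\mu$ is inert. Otherwise $\mu$ can be inert only if two demand curves meet at $p$.*

Proof: In the Appendix.

Distinct analytic curves meet at finitely many prices in $I$. Under Assumption 2, therefore, the inert priors lie in finitely many hyperplanes unless the full information prices all coincide. We can now state the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, let $T\ge3$, and let $\mu_0$ be any full-support prior.*

*(i) If demand is additively separable, the passive strategy is optimal for every $\delta\in(0,1]$.*

*(ii) If demand is not additively separable and $\mu_0$ is not inert, the passive strategy is strictly suboptimal for every $\delta\in(0,1]$. Every optimal strategy experiments with positive probability. It does so with probability one if no two demand curves meet in the range $P(\Delta)$ of myopic prices.*

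*(iii) If $\mu_0$ is inert, there is a threshold $\delta_T\in(0,1]$ such that the passive strategy is optimal if and only if $\delta\le\delta_T$. For the given prior, $\delta_T$ is nonincreasing in $T$ and bounded away from zero. It is less than one for large $T$ unless the full information prices all coincide.*

Proof: In the Appendix.

Part (i) is Theorem 1 of LM, and part (ii) is the converse. Part (iii) rests on a known idea: a small amount of information can have no first order value, so an impatient agent may stay at an uninformative action. See McLennan (1984), Radner and Stiglitz (1984), and Chade and Schlee (2002). Definition 1 also covers prices that are informative but whose information is not used. Part (ii) shows that there are no further exceptions.

To prove (ii), we follow the passive strategy through an extreme order flow. The belief approaches certainty, and the rival states fade at different exponential rates. Terms of (8) can cancel to leading order only if their rates coincide. We show that at most two terms of $A$, and at most two of $B$, can share the leading rate. Varying the order flow one round earlier then rules out the remaining cancellations.

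#### 2.2.2 The Direction of Active Control

For multiplicatively separable demand, experimentation begins in the opening round and its direction is known. The next result is a strict form of Theorem 3 of LM.

**Theorem 2** *Let Assumption 1 hold, let $T\ge1$, and let $f_i(p)=\psi_0(p)+b_i\psi(p)$ with $\psi>0$. Suppose that the full information prices do not all coincide and that $\psi'(P(\mu_0))\ne0$. Then every optimal opening price $p^*$ satisfies*

$$\psi(p^*)>\psi(P(\mu_0)).$$

Proof: In the Appendix.

The variance of opening order flow is $1+\psi(p)^2\operatorname{Var}(b_i)$. Under these hypotheses it is strictly higher at $p^*$ than at the myopic price, while expected utility in the opening round is strictly lower.

#### 2.2.3 The Size of the Effect

For general demand functions there may be no "more informative" direction. The optimal price can nevertheless be located when the market maker is nearly sure of one state. Write $|x|=\sum_{i\ge2}x_i$ for the odds against that state.

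**Theorem 3** *Let Assumption 1 hold, and fix $T\ge1$ and $\delta\in(0,1]$. As the prior odds $|x|$ tend to zero, every optimal opening price satisfies*

$$p^*-P(x)=\frac1{c^2}\sum_{i,j\ge2}a_ia_j\,x_ix_j\,d_i'\,d_j\sum_{t=1}^T\delta^te^{t\,d_id_j}+O(|x|^3), \tag{10}$$

*where $d_i$ and $d_i'$ are evaluated at $\hat p$.*

Proof: In the Appendix.

Suppose one rival state $j$ is much more likely than the others and $a_jd_jd_j'\ne0$. For small $|x|$, the market maker then moves his quote so as to widen the gap between curves 1 and $j$. The leading coefficient increases in magnitude with both $T$ and $\delta$. Near certainty, this confirms LM's suggestion for their two-state example that a longer horizon enlarges the price deviation.[2]

[2] Kaji, Kandori and Yamamoto (2026) show, in a different model, that near complete learning the optimal action lies within a quadratic distance of a smooth rule. Equation (10) identifies the quadratic term in the present finite-horizon model.

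## 3 Applications of the Model

The first example applies Theorem 1 to linear demand. The second examines two of its hypotheses, and the third shows that the horizon can reverse the direction of experimentation.

### 3.1 Example 1: Unknown Clearing Price and Unknown Depth

Let $f_i(p)=b_i(\theta_i-p)$, where $b_i>0$ and the clearing price $\theta_i$ is interior to $I$. A risk-neutral market maker earns $(p-\theta_i)z$, so

$$u_i(p)=-b_i(p-\theta_i)^2.$$

Both assumptions hold. Since $u_i'=2f_i$, condition (9) requires every $f_i(p)$ to vanish. Theorem 1 therefore gives a complete answer. With $T\ge3$, at every full-support prior and every $\delta\in(0,1]$, *passive learning is optimal if and only if the $b_i$ all coincide or the $\theta_i$ all coincide.*

This conclusion cannot be reached by ranking prices. Suppose three of the points $(b_i,b_i\theta_i)$ are not collinear, and suppose order flow at $p'\ne p$ is a garbling of order flow at $p$. Label the three states so that $\alpha_2d_2(p)+\alpha_3d_3(p)=0$, with nonnegative weights summing to one. Let $L_2,L_3$ be the likelihood ratios against state 1. For $s>0$, the function $L_2^{-s\alpha_2}L_3^{-s\alpha_3}$ is convex, and its expectation in state 1 is

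$$\exp\{s^2(\alpha_2d_2+\alpha_3d_3)^2/2+s(\alpha_2d_2^2+\alpha_3d_3^2)/2\}.$$

By Jensen's inequality this is no larger at $p'$ than at $p$.[3] Letting $s\to\infty$ shows that the affine function $\alpha_2d_2+\alpha_3d_3$ also vanishes at $p'$. It then vanishes everywhere, which makes the three points collinear. Hence no two distinct prices are comparable in Blackwell's sense.

[3] This is the data processing inequality for multivariate Rényi divergences. See Farooq, Fritz, Haapasalo and Tomamichel (2024).

### 3.2 Example 2: Short Horizons and Non-Analytic Demand

Theorem 1(ii) fails with two rounds. In Example 1 take $T=1$, $I=[0,4]$, $\theta=(1,2,3)$, $b=(2,1,2)$ and the uniform prior. Demand is not additively separable, the prior is not inert, and the myopic price is 2.

The problem is unchanged if we replace $(p,z)$ by $(4-p,-z)$ and exchange states 1 and 3. Expected utility in the last round, $W(p)$, is therefore symmetric about the opening price 2. It is twice continuously differentiable, so $W(p)-W(2)\le K(p-2)^2$ for some $K>0$. The current loss from quoting $p$ is $\frac53(p-2)^2$. Passive learning is thus optimal whenever $\delta K\le5/3$.

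Nor can analyticity be replaced by smoothness. Keep these utilities, and take distinct smooth curves that are parallel on $[\frac12,\frac72]$, with nonzero gaps there, but not parallel on $I$. A quote outside that interval costs at least a fixed amount now and gains $O(\delta)$ later. For small $\delta$ it is never used, so passive learning is optimal by the argument for Theorem 1(i).

### 3.3 Example 3: A Reversal of Direction

In Example 1 take $I=[0,4]$, $\theta=(2,\frac32,3)$, $b=(1,2,2)$ and $\delta=1$. Equation (10) becomes

$$p^*-P(x)=\sum_{t=1}^T\left(x_2^2e^t+2x_2x_3e^{-2t}-8x_3^2e^{4t}\right)+O(|x|^3).$$

Let $x_2=20x_3$. The leading term is approximately $656\,x_3^2$ when $T=1$ and $-20{,}235\,x_3^2$ when $T=2$. For small $x_3$, one extra round moves the optimal opening quote from above the myopic price to below it.

## 4 Conclusions

With analytic demand and utility, a regular single period optimum, and at least four rounds, the sufficient condition of Leach and Madhavan is also necessary at every full-support prior from which passive learning moves the price. At such priors, any influence of the quote on what is learned makes experimentation worthwhile, however heavily the future is discounted. At the remaining priors the answer is given by a threshold discount factor.

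Several questions remain. The converse fails with two rounds and holds with four, and we have not settled the case of three. We obtain experimentation with probability one in Theorem 1 only when the curves do not meet in the range of myopic prices. Finally, the proof uses the last round and a single quote, so infinite horizons and jointly chosen bid and ask prices require further arguments.

## APPENDIX

The letter $C$ denotes a finite constant that may change from line to line. Evaluating (3) at $\hat p$, and using the continuity of the quotient there, gives

$$|P(x)-\hat p|\le c_0^{-1}\Big|\sum_ia_ix_i\Big|,\qquad P(x)-\hat p=\frac{\sum_ia_ix_i}{c+o(1)}\quad\text{as }|x|\to0. \tag{11}$$

Note that $a_1=0$.

**Proof of Lemma 1:** Let $\eta_i(y)$ be the strategy's expected discounted utility from rounds $1,\dots,s$ in state $i$, given $z_0-f_1(p)=y$. This function is bounded and measurable. The market maker could instead open at $p'$ and apply the same continuation plan to $y=z_0-f_1(p')$. He would obtain

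$$U(p',\mu)+\sum_i\mu^i\int\eta_i(y)\phi(y-d_i(p'))\,dy.$$

This expression is differentiable in $p'$ and is maximized over $I$ at $p'=p$. Since $\epsilon_0=y-d_i(p)$ in state $i$, its derivative at $p$ is $\Phi$. ∎

**Proof of Lemma 2:** Differentiating $\sum_iX_iu_i'(Q)=0$ in $y$ gives $dQ/dy=A/D$. This derivative is bounded, because $D\ge c_0\sum_iX_i$.

Suppose $p=P(x)$ is optimal with one round to follow. The last quote is $Q$, so Lemma 1 gives

$$0=\sum_ix_id_i'(p)\int(y-d_i(p))\,u_i(Q)\,\phi(y-d_i(p))\,dy.$$

Integration by parts turns the $i$th integral into $\int u_i'(Q)(A/D)\phi(y-d_i(p))\,dy$. Since $x_i\phi(y-d_i(p))=X_i\phi(y)$, the sum equals $\Gamma(x)$. ∎

**Proof of Lemma 3:** The next myopic price equals a constant $q$ if and only if

$$\sum_i\mu^iu_i'(q)\phi(z-f_i(p))=0\qquad\text{for all }z.$$

Integrating over $z$ forces $q=p$. Normal densities with distinct means are linearly independent, so the identity with $q=p$ is equivalent to (9). Updating at $p$ multiplies all terms of each sum in (9) by a common factor, and therefore preserves (9). This proves (i).

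If the full information prices coincide, they equal $p$ and every $u_i'(p)$ vanishes. If $\mu$ is inert and no two curves meet at $p$, then (9) gives $u_i'(p)=0$ for all $i$. Every full information price then equals $p$. This proves (ii). ∎

**Proof of Theorem 1(i):** Beliefs depend only on the variables $z_t-f_1(p_t)=d_i+\epsilon_t$, which do not depend on the quotes. Maximizing utility round by round is therefore optimal. ∎

**Proof of Theorem 1(ii):** Call a belief *reachable in round $t$* if the passive strategy produces it for some $(z_0,\dots,z_{t-1})$. The *successors* of $\mu$ are the beliefs $g(\mu,P(\mu),z)$. Steps 1 to 4 show that, for a suitable choice of state 1, $\Gamma$ is nonzero at some belief reachable in round $T-1$.

*Step 1: A family of reachable beliefs.* Since $\mu_0$ is not inert, the full information prices do not all coincide. By Lemma 3(i), the myopic prices of the successors of a non-inert belief fill a nondegenerate interval. The curves meet at only finitely many prices, so by Lemma 3(ii) some successor is not inert. Hence there is a non-inert belief $\lambda$ reachable in round $T-3$.

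Let $J$ be an open interval of myopic prices of successors of $\lambda$ on which no two curves meet. Label the states so that $f_1$ is lowest on $J$. Then $d_2,\dots,d_n$ are positive and strictly ordered on $J$. Not all $a_i$ vanish. Among the states with $a_i\ne0$, let $k$ be the one with the smallest $d_i$ on $J$.

Put $p^\circ=P(\lambda)$. For $q\in J$, choose an order flow $f_1(p^\circ)+y_q$ in round $T-3$ that leads to the myopic price $q$. Follow it by the order flow $f_1(q)-s$. The odds in round $T-1$ are

$$x_i=\frac{\lambda^i}{\lambda^1}\exp\left\{y_qd_i(p^\circ)-\tfrac12d_i(p^\circ)^2-s\,d_i(q)-\tfrac12d_i(q)^2\right\}. \tag{12}$$

Suppose, for a contradiction, that $\Gamma(x)=0$ for all $q\in J$ and all $s$.

*Step 2: The size of each term.* Fix $q$ and let $s\to\infty$. Then $|x|\to0$, and $x_i=o(x_k)$ for every $i\ne k$ with $a_i\ne0$. In (7) take $p=P(x)$, and put

$$L_i(y)=\exp\{d_i(\hat p)y-d_i(\hat p)^2/2\}.$$

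By (11), for each $y$,

$$\frac{p-\hat p}{x_k}\to\frac{a_k}c,\qquad\frac{Q-\hat p}{x_k}\to\frac{a_k}cL_k,\qquad D\to c. \tag{13}$$

For large $s$ we also have $|Q-\hat p|\le Cx_ke^{C|y|}$ and $D\ge c_0$ for all $y$.

Write $\operatorname{ord}$ for the order of vanishing of an analytic function at $\hat p$. It is zero if the function is nonzero there, and infinite for the zero function. Put $e_i=\operatorname{ord}u_i'$. Assumption 1, applied to the belief concentrated on $i$, gives $e_i\in\{0,1\}$. Also $e_k=0$.

We treat $A$ and $B$ together. Each has the form $\sum_{i\ge2}X_iw_i(p)u_i'(Q)$, with $w_i=d_i$ for $A$ and $w_i=d_i'$ for $B$. Put $r_i=\operatorname{ord}w_i$, and discard the terms with $r_i=\infty$. No term of $A$ is discarded. At least one term of $B$ remains, because demand is not additively separable.

For each remaining term put $N_i=r_i+e_i$. By (13) and Taylor's theorem,

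$$\frac{X_iw_i(p)u_i'(Q)}{x_ix_k^{N_i}}\to\kappa_iL_iL_k^{e_i}, \tag{14}$$

where $\kappa_i$ is a nonzero constant that does not depend on $q$. The left side is bounded in absolute value by $Ce^{C|y|}$.

As a function of $s$, the denominator in (14) is proportional to $e^{-s\omega_i(q)}$, where

$$\omega_i=d_i+N_id_k.$$

Shrink $J$ so that, within each of the two sums, any two of these analytic functions are either identical on $I$ or nowhere equal on $J$. Call an index *leading* in a sum if it minimizes $\omega_i$ on $J$.

*Step 3: The leading indices.* We claim that each sum has either one leading index, or exactly two, which can be named $i,j$ so that

$$d_i\equiv d_j+d_k,\qquad e_i=0,\qquad e_j=1,\qquad r_i=r_j<r_k. \tag{15}$$

First, every leading index $j$ has $N_j\le r_k$. This is immediate if $r_k=\infty$. Otherwise $d_j+N_jd_k\le\omega_k=(1+r_k)d_k$ on $J$, and $d_j,d_k>0$ give $N_j<1+r_k$.

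Now let $i\ne j$ both be leading. Then $d_i\equiv d_j+(N_j-N_i)d_k$. The curves are distinct, so we may assume $N_i<N_j$. The identity implies $w_i=w_j+(N_j-N_i)w_k$, and hence $r_i\ge\min(r_j,r_k)=r_j$.

Together with $r_i+e_i<r_j+e_j$, this forces $r_i=r_j$, $e_i=0$ and $e_j=1$. Thus $N_j-N_i=1$ and $r_j+1=N_j\le r_k$, which proves (15). Any two leading indices have different values of $e$, so there cannot be three.

When there are two leading indices, (12) and (15) give

$$\frac{x_ix_k^{N_i}}{x_jx_k^{N_j}}=\frac{x_i}{x_jx_k}=K\exp\{-d_j(q)d_k(q)\}, \tag{16}$$

where

$$K=\frac{\lambda^i\lambda^1}{\lambda^j\lambda^k}\exp\{-d_j(p^\circ)d_k(p^\circ)\}$$

depends on neither $q$ nor $s$.

In this case $d_jd_k$ is not constant. If it were, the constant would be nonzero, because the product is positive on $J$. Then $\operatorname{ord}d_j=\operatorname{ord}d_k=0$, and $d_j'd_k=-d_jd_k'$ would give $\operatorname{ord}d_j'=\operatorname{ord}d_k'$. For either choice of $w$, this contradicts $r_j<r_k$.

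*Step 4: The leading terms cannot cancel.* Let $j$ be a leading index of $A$ and $l$ a leading index of $B$. In a sum with two leading indices, choose the one with $e=1$. Put

$$Y=\exp(-d_jd_k),\qquad Z=\exp(-d_ld_k).$$

Divide $A$ and $B$ by the denominators in (14) belonging to $j$ and $l$ respectively, and let $s\to\infty$ in $\Gamma(x)=0$. Dominated convergence, (14) and (16) give

$$\alpha_0+\alpha_1Y(q)+\alpha_2Z(q)+\alpha_3Y(q)Z(q)=0. \tag{17}$$

The terms containing $Y$ are present only if $A$ has two leading indices. Those containing $Z$ are present only if $B$ has two. Each coefficient present, including $\alpha_0$, is a nonzero constant times the integral of a positive function. It is therefore nonzero, and it does not depend on $q$. Equation (17) holds on $J$, and by analyticity on $I$.

If both sums have one leading index, (17) says that $\alpha_0=0$. If exactly one sum has two, (17) makes the corresponding function $Y$ or $Z$ constant, contrary to Step 3.

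It remains to consider two leading indices in each sum. Then $Y$ and $Z$ are both nonconstant. Put $m=\operatorname{ord}d_k$, which is finite. By (15), $m\ge1$ and

$$e_j=e_l=1,\qquad\operatorname{ord}d_j<m,\qquad\operatorname{ord}d_l'<m-1. \tag{18}$$

In particular, $Y(\hat p)=Z(\hat p)=1$. Except at finitely many prices, (17) gives

$$Z=-\frac{\alpha_0+\alpha_1Y}{\alpha_2+\alpha_3Y}.$$

This fractional linear map is nonconstant because $Z$ is nonconstant. Letting the price tend to $\hat p$ shows that the map fixes 1. Its derivative $\rho$ at 1 is therefore finite and nonzero. Taking logarithms near $\hat p$, we obtain

$$d_ld_k=\rho\,d_jd_k+(d_jd_k)^2H$$

for some analytic function $H$. Hence $d_l=\rho d_j+d_kd_j^2H$. The last term has order at least $m$, and its derivative has order at least $m-1$. By (18),

$$\operatorname{ord}d_l=\operatorname{ord}d_j,\qquad\operatorname{ord}d_j'=\operatorname{ord}d_l'<\infty.$$

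Since also $e_j=e_l$, the indices $j$ and $l$ have equal exponents $N$ in $A$ and equal exponents $N$ in $B$. Because $j$ leads in $A$, we have $d_j\le d_l$ on $J$. Because $l$ leads in $B$, we have $d_l\le d_j$ on $J$. Thus $j=l$ and $Y=Z$.

Equation (17) now says that the nonconstant continuous function $Y$ takes its values among the roots of a nonzero polynomial. This is the required contradiction.

*Step 5: Experimentation with positive probability.* Let $G(z_0,\dots,z_{T-2})$ be the value of $\Gamma$ at the belief that the passive strategy produces from these order flows. We have shown that $G$ is not identically zero, and it is continuous by dominated convergence. The order flows have an everywhere positive density, so $G\ne0$ with positive probability.

By Lemma 2, the passive strategy then fails to attain the maximum in (5) in round $T-1$. It is therefore strictly suboptimal, as is any strategy that agrees with it almost surely.

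*Step 6: Experimentation with probability one.* Suppose no two curves meet in $P(\Delta)$. We first show that $\Gamma$ is analytic at every vector $x^\circ$ of positive odds.

As a function of $(p,X)$, the ratio $AB/D$ is homogeneous of degree one in $X$. It extends to a bounded holomorphic function on a complex neighborhood of $I\times\Delta$ within the hyperplane $\sum_iX_i=1$. For complex $x$ close to $x^\circ$ and $p=P(x)$, the real parts of the $d_i(p)$ remain separated.

It follows that $(p,X/\sum_iX_i)$ stays in that neighborhood for all real $y$, provided $x$ is close enough to $x^\circ$. For large $|y|$ this holds because one coordinate of $X$ dominates the others. For bounded $y$ it holds by continuity. The integrand in (8) is thus holomorphic in $x$ and bounded by $Ce^{C|y|}\phi(y)$, so $\Gamma$ is analytic.

Consequently $G$ is a nonzero analytic function on $\mathbb R^{T-1}$, and its zero set has Lebesgue measure zero. On the event that an optimal strategy never experiments, its beliefs are those of the passive strategy, and Lemma 2 gives $G=0$ almost surely. Order flows have a density under every strategy, so this event has probability zero. ∎

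**Proof of Theorem 1(iii):** By Lemma 3, the passive strategy always quotes $p^\circ=P(\mu_0)$. Beliefs form a martingale, so the advantage of any strategy over the passive one is $\sum_t\delta^t\gamma_t$, where

$$\gamma_t=E[U(p_t,\mu_t)-U(p^\circ,\mu_t)].$$

*Small discount factors.* For each distinct value $v$ among the $f_i(p^\circ)$, define

$$S_v(\nu)=\sum_{i:\,f_i(p^\circ)=v}\nu^iu_i'(p^\circ),\qquad R(\nu)=\sum_vS_v(\nu)^2.$$

Then $R(\mu_0)=0$, and (3) gives $(P(\nu)-p^\circ)^2\le CR(\nu)$. Integrating (3),

$$\begin{aligned}U(p,\nu)-U(p^\circ,\nu)&\le-\frac{c_0}2(p-P(\nu))^2+\frac{C_0}2(p^\circ-P(\nu))^2\\&\le-\frac{c_0}4(p-p^\circ)^2+CR(\nu).\end{aligned} \tag{19}$$

The denominator in (4) is at least $\phi(z)e^{-C(1+|z|)}$. If $f_i(p^\circ)=v$, then

$$|\phi(z-f_i(p))-\phi(z-v)|\le|p-p^\circ|\,\phi(z)e^{C(1+|z|)}.$$

Therefore

$$|S_v(g(\nu,p,z))|\le e^{C(1+|z|)}\big(|S_v(\nu)|+|p-p^\circ|\big).$$

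Put $R_t=E[R(\mu_t)]$ and $M_t=E[(p_t-p^\circ)^2]$. Squaring and integrating gives $R_{t+1}\le K(R_t+M_t)$, with $K$ independent of the strategy and of $T$. Since $R_0=0$, for $\delta K<1$ we obtain

$$\sum_t\delta^tR_t\le\frac{\delta K}{1-\delta K}\sum_t\delta^tM_t.$$

By (19), $\sum_t\delta^t\gamma_t\le0$ for all $\delta$ below a positive bound that does not depend on $T$.

*The threshold.* Suppose the passive strategy is optimal at $\delta'$ with horizon $T$. Any strategy can be modified to quote $p^\circ$ after round $\tau$. Hence $\sum_{t\le\tau}(\delta')^t\gamma_t\le0$ for every $\tau\le T$, which proves optimality at all shorter horizons.

For $\delta<\delta'$, summation by parts expresses $\sum_t\delta^t\gamma_t$ as a nonnegative combination of these partial sums. The passive strategy is thus optimal at $\delta$ as well. The condition that $\sum_t\delta^t\gamma_t\le0$ for all strategies is closed in $\delta$. This gives the threshold $\delta_T$, its monotonicity and its positive lower bound.

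*Long horizons.* Suppose the full information prices do not all coincide. Quote for $N$ rounds a price at which no two curves meet, and quote $P(\mu_N)$ thereafter. As $N\to\infty$, the belief $\mu_N$ concentrates on the true state. Expected utility in each later round therefore tends to $\sum_i\mu_0^i\max_pu_i(p)$, which exceeds $U(p^\circ,\mu_0)$. Fix $N$ so that the gain per later round is positive. With $\delta=1$ and $T$ large, this strategy beats the passive one, so $\delta_T<1$. ∎

**Proof of Theorem 2:** Put $p^M=P(\mu_0)$, and let $W(p)=\delta E[V_{T-1}(g(\mu_0,p,z))]$.

Suppose $\psi(p)^2=\psi(q)^2+h^2$ with $h\ge0$. After opening at $p$, put $y=z_0-\psi_0(p)$, draw an independent standard normal variable $\xi$, and form

$$\tilde y=\frac{\psi(q)y+h\xi}{\psi(p)},\qquad\zeta=\frac{hy-\psi(q)\xi}{\psi(p)}.$$

In state $i$ these are independent normal variables with unit variances and means $b_i\psi(q)$ and $b_ih$. The market maker can use $\tilde y$ to follow the plan that is optimal after opening at $q$. Hence $W(p)\ge W(q)$, which is the comparison used by LM.

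To obtain strictness, take $q=p^M$ and save $\zeta$ for the last round. Let $\nu$ be the belief in round $T$ computed without $\zeta$. Its distribution does not depend on $h$. Define

$$S(\nu)=\sum_i\nu^ib_iu_i'(P(\nu)),\qquad\kappa=\sqrt{2/\pi}\,S(\nu)/C_0.$$

Replace the last quote by $P(\nu)+\kappa h\operatorname{sgn}\zeta$, which is feasible for small $h$. We have $E_i[\operatorname{sgn}\zeta]=\sqrt{2/\pi}\,b_ih+O(h^3)$. By Taylor's theorem and (3), the expected gain given $\nu$ is at least

$$h^2\left(\kappa\sqrt{2/\pi}\,S(\nu)-\frac{C_0\kappa^2}2\right)-Ch^3=\frac{h^2S(\nu)^2}{\pi C_0}-Ch^3. \tag{20}$$

We next check that $E[S(\nu)^2]>0$. Condition on the belief and the quote in round $T-1$. In (7),

$$A=\psi(p_{T-1})\Big(\sum_iX_i\Big)S(\nu).$$

If $S(\nu)$ vanished for every order flow, $Q$ would be constant by Lemma 2. The numbers $d_i(p_{T-1})$ are distinct, so the identity $\sum_iX_iu_i'(Q)=0$ would force $u_i'(Q)=0$ for all $i$. The full information prices would then coincide. By continuity, $S(\nu)\ne0$ with positive probability.

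Move $p$ slightly from $p^M$ in the direction that raises $\psi$. Since $\psi'(p^M)\ne0$, the quantity $h^2$ is at least a positive multiple of $|p-p^M|$. By (20), so is $W(p)-W(p^M)$. The current loss is $O((p-p^M)^2)$, so $p^M$ is not optimal.

Any other price with $\psi(p)\le\psi(p^M)$ has strictly lower current utility than $p^M$ and no higher $W$. It is not optimal either. ∎

**Proof of Theorem 3:** Consider any positive odds $x$, with at most $T$ rounds to follow, and an optimal strategy opening at $p^*$. Apply Lemma 1 with $p'=P(x)$. Using (3), $\mu^i\le x_i$ and $E_i[\epsilon_0]=0$, we obtain

$$|p^*-P(x)|\le C\sum_{i\ge2}x_i\sum_{t\ge1}E_i\big[|\epsilon_0|\,|p_t-\hat p|\big]. \tag{21}$$

Prices are bounded, so (21) and (11) give $|p^*-\hat p|\le C|x|$ for all $x$ and all such horizons.

Let $x(t)$ be the odds in round $t$. Let $\Lambda$ denote a random variable of the form $\exp\{C(1+\sum_{\tau\le T}|\epsilon_\tau|)\}$, where $C$ may change. Such a variable has moments of all orders. In state $i$,

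$$x_j(t)=x_j\exp\sum_{\tau<t}\left\{d_j(p_\tau)\big(\epsilon_\tau+d_i(p_\tau)\big)-\tfrac12d_j(p_\tau)^2\right\}. \tag{22}$$

Thus $|x(t)|\le\Lambda|x|$. Applying the preceding price bound in round $t$ gives $|p_t-\hat p|\le\Lambda|x|$. Substitution in (21) yields

$$|p^*-P(x)|\le C|x|^2, \tag{23}$$

again for all $x$ and all horizons up to $T$.

Since $P$ is bounded and twice continuously differentiable,

$$\Big|P(x)-\hat p-c^{-1}\sum_ja_jx_j\Big|\le C|x|^2\qquad\text{for all }x.$$

Combining this with (23) in round $t$, and expanding $u_i$ about $\hat p$, gives

$$u_i(p_t)=u_i(\hat p)+\frac{a_i}c\sum_{j\ge2}a_jx_j(t)+O(\Lambda|x|^2).$$

For $j\ge2$, replacing each $p_\tau$ by $\hat p$ in (22) changes $x_j(t)$ by $O(\Lambda|x|^2)$. For a standard normal $\epsilon$ and a constant $d$, we have $E[e^{d\epsilon-d^2/2}]=1$ and $E[\epsilon e^{d\epsilon-d^2/2}]=d$. Therefore, for $t\ge1$,

$$E_i[\epsilon_0u_i(p_t)]=\frac{a_i}c\sum_{j\ge2}a_jx_j\,d_j(\hat p)\,e^{t\,d_i(\hat p)d_j(\hat p)}+O(|x|^2). \tag{24}$$

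For small $|x|$ the price $p^*$ is interior, so the expression (6) is zero. Moreover,

$$U_p(p^*,\mu_0)=-(c+O(|x|))(p^*-P(x)),\qquad\mu_0^id_i'(p^*)=x_id_i'(\hat p)+O(|x|^2).$$

Substituting these expressions and (24) into (6) gives (10). ∎
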